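\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\ot}{\,\tilde\otimes\,}
\newcommand{\pto}{\stackrel{p}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Testing Covariance Separability Without Eigenvalue Bounds:\\ Consistency and Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elliptical and angular tests of covariance separability are known to be consistent in high dimensions if the covariance obeys eigenvalue bounds and the separable maximum likelihood estimator converges under the alternative. We prove consistency against dense alternatives without either assumption. We then determine how many $p\times q$ observations the testing problem requires when only a moment condition of order $r>4$ is available. If $\delta$ is the relative distance from separability and $\kappa$ is the condition number of the separable part of the covariance, the answer is $\delta^{-2}+\min\{p+q,\kappa^2\delta^{-2}\}$, up to constants. One closed-form test attains this rate without knowing $\delta$, $\kappa$ or the distribution, and a matching lower bound applies to all tests.
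\end{abstract}

\section{Introduction}

Many data sets consist of matrices: variables followed over time, fields recorded on a grid of sites and dates, or spectrograms. The covariance $\Sigma$ of a $p\times q$ random matrix has of order $p^2q^2$ entries, so it can seldom be estimated without some structure. A popular structure is separability, under which $\Sigma=\Sigma_1\ot\Sigma_2$ for a row covariance $\Sigma_1$ and a column covariance $\Sigma_2$. Since this excludes interactions between rows and columns, one would like to test
\[
H_0:\ \Sigma\text{ is separable}\qquad\text{against}\qquad H_1:\ \Sigma\text{ is not separable}
\]
from a sample of size $N$ that may be small compared with $pq$.

\citet{masak2026} whiten the sample by the separable maximum likelihood estimator (MMLE), test the result for sphericity, and calibrate by Monte Carlo. Their main results, Theorems 2 and 3 of that paper, establish consistency of an elliptical and an angular version of this test. Both theorems assume that $p$ and $q$ are of order $\sqrt N$, that certain eigenvalues are bounded above and below, and that the departure from separability does not vanish. They also \emph{assume} that the MMLE converges under the alternative. The authors list this last point as an open problem, together with power in higher dimensions and the dependence of the calibration on the unknown distribution.

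Our first result concerns the same two tests. Theorem~\ref{thm:mc} shows that they are consistent against dense alternatives with no eigenvalue bounds and no convergence assumption. For the angular test, we ask instead that the squared radii be uniformly integrable. The key is a bound for the misspecified MMLE that holds for every positive definite $\Sigma$ as soon as $N/(p+q)\to\infty$.

Our second result removes the remaining restrictions, at the price of changing the test. We assume only that linear functionals of the data have moments of some order $r>4$ comparable to their standard deviations. Let $\delta$ be the relative Frobenius distance of $\Sigma$ from separability, and let $\kappa$ be the condition number of its separable part. We show that the sample size needed for testing is of order
\begin{equation}\label{eq:rate}
N^*(p,q,\kappa,\delta)=\frac1{\delta^2}+\min\Big\{p+q,\ \frac{\kappa^2}{\delta^2}\Big\}.
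\end{equation}
A test with Gaussian critical values is consistent whenever $N/N^*\to\infty$ (Theorems~\ref{thm:level} and~\ref{thm:power}). No test has appreciable power when $N/N^*$ is small (Theorem~\ref{thm:lower}). In the regime of \citet{masak2026}, the new test thus detects all departures with $\delta\gg N^{-1/2}$, however ill-conditioned $\Sigma$ is. Under their eigenvalue bounds, it does so for arbitrary $p$ and $q$.

Section~\ref{sec:prelim} fixes notation and states two lemmas. Section~\ref{sec:mc} treats the elliptical and angular tests, and Section~\ref{sec:new} the new test and its optimality. Section~\ref{sec:art} relates the results to earlier work, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $X_1,\dots,X_N$ be independent copies of a random matrix $X\in\R^{p\times q}$, where $p,q\ge2$ and $d=pq$. We assume that $\E X=0$ and that $\Sigma=\E[X\otimes X]$ is positive definite. Here $x\otimes x$ is the operator $V\mapsto\langle x,V\rangle x$, with the Frobenius inner product. Limits are taken as $N\to\infty$. The dimensions and the law of $X$ may depend on $N$ in any way that the stated assumptions allow.

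The operator $A\ot B$ maps $x$ to $AxB^\top$, and $\cK$ is the set of such operators with $A$ and $B$ positive definite. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Frobenius, spectral and trace norms, and $\cond(\cdot)$ for the condition number. For operators on $\R^{p\times q}$, we put $\tau(\cdot)=\tr(\cdot)/d$.

The pseudo-true separable covariance $K_0=\Sigma_1\ot\Sigma_2$ is the unique minimizer of $K'\mapsto\tr(K'^{-1}\Sigma)+\log\det K'$ over $\cK$ \citep{hoff2023}. An MMLE $\widehat K_0$ minimizes the same function with the sample second moment in place of $\Sigma$. The matrices $\widetilde Y_i=K_0^{-1/2}X_i$ have covariance
\[
C=K_0^{-1/2}\Sigma K_0^{-1/2},
\]
called the core of $\Sigma$. The first-order conditions for $K_0$ read
\begin{equation}\label{eq:core}
\E\,\widetilde Y_1\widetilde Y_1^\top=qI_p,\qquad \E\,\widetilde Y_1^\top\widetilde Y_1=pI_q .
\end{equation}
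In particular $\tau(C)=1$. The hypothesis $H_0$ holds if and only if $C=I$.

\begin{definition}
For $r>4$ and $L\ge1$, the class $\cP(r,L)$ consists of the laws as above for which
\[
\big(\E|\langle X,V\rangle|^r\big)^{1/r}\le L\,\big(\E\langle X,V\rangle^2\big)^{1/2}\qquad\text{for all }V .
\]
\end{definition}

The class is invariant under invertible linear maps. By Rosenthal's inequality, it contains $\Sigma^{1/2}Z$ whenever $Z$ has independent standardized entries with bounded $r$th moments. It contains elliptical laws whose normalized radius has a bounded $r$th moment. It also contains the matrix $t$ law with $\nu>r$ degrees of freedom, which is of neither type. Indeed, for that law with identity scales, $\langle X,V\rangle$ is conditionally Gaussian, and its conditional variance is $\|V\|_F^2$ times a convex combination of $1/\chi^2_\nu$ variables. In all three examples $L$ does not depend on $p$ or $q$.

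\begin{lemma}\label{lem:moment}
Let $x_1,\dots,x_k$ be independent random vectors or matrices, each with a law in $\cP(r,L)$. If $F$ is a finite sum of squares of multilinear forms in $(x_1,\dots,x_k)$, then $(\E F^{r/2})^{2/r}\le L^{2k}\,\E F$.
\end{lemma}

The second lemma needs a weaker condition, which holds in $\cP(r,L)$.
\begin{description}
\item[(U)] The variables $\langle X,V\rangle^2/\E\langle X,V\rangle^2$ are uniformly integrable over $V\ne0$ and $N$.
\end{description}

\begin{lemma}\label{lem:lower}
Assume (U) and $N/(p+q)\to\infty$. There are random variables $\varepsilon_N\ge0$ with $\varepsilon_N\pto0$ such that, simultaneously for all positive semi-definite $A$ and $B$,
\[
\frac1N\sum_{i=1}^N\langle X_i,AX_iB\rangle\ \ge\ (1-\varepsilon_N)\,\E\langle X,AXB\rangle .
\]
\end{lemma}

\section{The Elliptical and Angular Tests}\label{sec:mc}

Let $Y_i=\widehat K_0^{-1/2}X_i$ and $U_i=Y_i/\|Y_i\|_F$. The elliptical and angular statistics of \citet{masak2026} are
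\[
T_N=\frac1{N^2d}\sum_{i,j=1}^N\langle Y_i,Y_j\rangle^2-1,\qquad
T_N^{(A)}=\frac d{N^2}\sum_{i,j=1}^N\langle U_i,U_j\rangle^2-1 .
\]
Each is compared with a fixed number $N_{\rm MC}$ of its own replicates, computed from simulated samples with identity covariance. If $k$ replicates are at least as large as the observed statistic, the p-value is $\widehat p=(k+1)/(N_{\rm MC}+1)$. The level is controlled in finite samples when the simulated law is the correct one.

Consistency of the elliptical test is proved there under five assumptions:
\begin{description}
\item[(A1)] $p/\sqrt N$ and $q/\sqrt N$ have positive finite limits.
\item[(A2)] $\|\Sigma\|_2$ is bounded, and the eigenvalues of $\Sigma_1$ and $\Sigma_2$ are bounded away from $0$ and $\infty$.
\item[(A3)] $X=\Sigma^{1/2}Z$, where $Z$ has independent standardized entries with eighth moments (which we read as uniformly bounded).
\item[(A4)] $d^{-1/2}\|\widehat K_0-K_0\|_F\pto0$.
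\item[(A5)] $\liminf d^{-1/2}\|\Sigma-K_0\|_F>0$.
\end{description}
For the angular test, $Z$ is spherical instead, $\lambda_{\min}(\Sigma)$ must also stay away from zero, and (A4) is strengthened to $\|\widehat K_0-K_0\|_2\pto0$, called (B4).

\subsection{The MMLE under the Alternative}

A test needs the whitened data to be accurate, which is less than needing $\widehat K_0$ to be accurate. The weaker property holds for every covariance. Put
\[
\widehat M=K_0^{1/2}\widehat K_0^{-1}K_0^{1/2}\in\cK,\qquad S=\frac1N\sum_{i=1}^N\widetilde Y_i\otimes\widetilde Y_i .
\]

\begin{proposition}\label{prop:mmle}
Assume (U) and $N/(p+q)\to\infty$. With probability tending to one an MMLE exists, and for any choice of it
\begin{equation}\label{eq:mmle}
\tau\big((\widehat M^{1/2}-I)^2C\big)\pto0,\qquad \tau\big((\widehat M^{1/2}-I)^2S\big)\pto0 .
\end{equation}
Under $H_0$, write $\widehat M=\mu\,A\ot B$ with $\tr A=p$ and $\tr B=q$. Then $\mu$, $\|A\|_2$ and $\|B\|_2$ all tend to one in probability.
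\end{proposition}

\subsection{High-dimensional Consistency}

We use three assumptions.
\begin{description}
\item[(C1)] $p/\sqrt N$ and $q/\sqrt N$ are bounded away from $0$ and $\infty$.
\item[(C2)] $X=\Sigma^{1/2}Z$, where $\E[Z\otimes Z]=I$ and one of the following holds.
\begin{enumerate}
\item[(a)] The entries of $Z$ are independent, with uniformly bounded sixth moments.
\item[(b)] $Z/\|Z\|_F$ is uniform on the unit sphere and independent of $\|Z\|_F>0$, and $\|Z\|_F^2/d$ is uniformly integrable.
\end{enumerate}
\item[(C3)] $\liminf d^{-1}\|C-I\|_1>0$.
\end{description}

Assumption (C3) says that the eigenvalues of the core differ from one on average. It is invariant under $X\mapsto AXB^\top$ and allows arbitrarily large and small eigenvalues. It follows from (A2) and (A5), because $\|C\|_2$ is then bounded and
\[
\|C-I\|_1\ge\frac{\|C-I\|_F^2}{\|C-I\|_2},\qquad \|C-I\|_F\ge\frac{\|\Sigma-K_0\|_F}{\|K_0\|_2}.
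\]

\begin{theorem}\label{thm:mc}
Assume (C1)--(C3). Use the elliptical test in case (a) and the angular test in case (b). Draw the Monte Carlo samples from any law satisfying the same case of (C2), for instance the Gaussian law. Then $\P(\widehat p\le\alpha)\to1$ for every $\alpha\ge1/(N_{\rm MC}+1)$.
\end{theorem}

Case (a) contains Theorem 2 of \citet{masak2026}, with (A4) deleted and no need for (A2). Case (b) gives the conclusion of their Theorem 3 without eigenvalue bounds, and with (B4) replaced by uniform integrability.

\section{The Studentized Test}\label{sec:new}

We now drop (C1) and (C2) and let the departure shrink with $N$. Define
\[
R=\E XX^\top,\qquad Q=\E X^\top X,\qquad t=\tr\Sigma,\qquad K=R\ot Q/t .
\]
The operator $K$ is the partial trace approximation of \citet{aston2017}, and $H_0$ holds if and only if $\Sigma=K$. We measure conditioning by $\kappa(\Sigma)=\cond(K)$, which equals $\cond(\Sigma)$ under $H_0$. We measure the departure from $H_0$ by
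\[
\delta(\Sigma)=\inf_{M\in\cK}\frac{\|M^{1/2}\Sigma M^{1/2}-I\|_F}{\sqrt d}
\qquad\text{or}\qquad
\Delta(\Sigma)=\frac{\|K^{-1/2}\Sigma K^{-1/2}-I\|_F}{\sqrt d}.
\]
The distance $\delta(\Sigma)$ lies in $[0,1]$ and is invariant under $X\mapsto AXB^\top$ for invertible $A$ and $B$. Clearly $\delta(\Sigma)\le\Delta(\Sigma)$. We state the upper bound for $\Delta$ and the lower bound for $\delta$, so that both hold for either measure.

For a weight $W\in\cK$ and $x,y\in\R^{p\times q}$, define the operators
\[
a(x,y)=\|x\|_F^2\,W(y\otimes y)W,\qquad b(x,y)=W\big(xx^\top\ot y^\top y\big)W,\qquad g=a-b .
\]
Then $\E g(X_1,X_2)=t\,W(\Sigma-K)W$. This vanishes under $H_0$ for \emph{every} weight, so errors in the weight cannot bias the test.

\begin{definition}\label{def:test}
Let $n=\lfloor N/5\rfloor\ge2$. Let $\widehat R$ and $\widehat Q$ be the averages of $X_iX_i^\top$ and $X_i^\top X_i$ over the first $n$ observations. Put $\widehat W=\widehat R^{-1/2}\ot\widehat Q^{-1/2}$, or $\widehat W=I$ if an inverse does not exist. Arrange the next $4n$ observations in $2n$ disjoint pairs. For a weight $W$, denote the values of $g$ on these pairs by $g_1,\dots,g_n,g_1',\dots,g_n'$, and similarly for $b$. Set
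\[
\xi_i=\frac1{\sqrt n}\sum_{j=1}^n\langle g_i,g_j'\rangle,\qquad
\widehat\beta=\frac1{n^2}\sum_{i,j=1}^n\langle b_i,b_j'\rangle,
\]
\[
T(W)=\frac{n^{-1/2}\sum_{i=1}^n\xi_i}{\big(n^{-1}\sum_{i=1}^n\xi_i^2+\widehat\beta^{\,2}/\log n\big)^{1/2}},
\]
with $0/0=0$. The \emph{studentized test} rejects if $\max\{T(I),T(\widehat W)\}$ exceeds the standard normal quantile $z_{1-\alpha/2}$.
\end{definition}

The test needs no iteration, simulation or knowledge of $r$ and $L$. Each inner product reduces to traces of products of ordinary matrices. The cost is therefore $O(N^2pq(p+q)+p^3+q^3)$, and no covariance tensor is formed. If the mean is unknown, the test can be applied to $(X_{2i}-X_{2i-1})/\sqrt2$, which only multiplies $L$ by at most $\sqrt2$.

\subsection{Level Control}

Throughout, $r>4$, $L$ and $\alpha\in(0,1)$ are fixed. Since the sequence of laws is arbitrary, the limits below are uniform over $\cP(r,L)$.

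\begin{theorem}\label{thm:level}
Suppose that $H_0$ holds and that the law of $X$ is in $\cP(r,L)$.
\begin{enumerate}
\item[(i)] For arbitrary $p$, $q$ and $\Sigma\in\cK$, the rejection probability of the studentized test has limit superior at most $\alpha$.
\item[(ii)] If $N/(p+q)\to\infty$, then $T(\widehat W)$ converges in law to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

Part (ii) covers the regime (A1). There, the test based on $T(\widehat W)$ alone is asymptotically exact for every law in the class.

\subsection{High-dimensional Consistency}

\begin{theorem}\label{thm:power}
Suppose that the law of $X$ is in $\cP(r,L)$.
\begin{enumerate}
\item[(i)] If $N\Delta(\Sigma)^2/\kappa(\Sigma)^2\to\infty$, then $T(I)\pto\infty$.
\item[(ii)] If $N\Delta(\Sigma)^2\to\infty$ and $N/(p+q)\to\infty$, then $T(\widehat W)\pto\infty$.
\end{enumerate}
Consequently, the studentized test is consistent if $N/N^*\big(p,q,\kappa(\Sigma),\Delta(\Sigma)\big)\to\infty$.
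\end{theorem}

Part (ii) involves no eigenvalue condition. Part (i) has the following consequence in the setting of \citet{masak2026}.

\begin{corollary}\label{cor}
Assume (A2), and let the law of $X$ be in $\cP(r,L)$, as it is under (A3). If $N\|\Sigma-K_0\|_F^2/d\to\infty$, then the studentized test is consistent, whatever the growth of $p$ and $q$.
\end{corollary}

\subsection{Optimality}

Let $\cP_0(\kappa)$ consist of the laws in $\cP(r,L)$ with separable $\Sigma$ and $\kappa(\Sigma)\le\kappa$. Let $\cP_1(\kappa,\delta)$ consist of those with $\kappa(\Sigma)\le\kappa$ and $\delta(\Sigma)\ge\delta$. Theorems~\ref{thm:level} and~\ref{thm:power} hold along all sequences, and $N^*\ge1$ for $\delta\le1$. Hence, for every $\epsilon>0$, there is a constant $c'=c'(r,L,\alpha,\epsilon)$ with the following property. Once $N\ge c'N^*(p,q,\kappa,\delta)$, the studentized test has size at most $\alpha+\epsilon$ on $\cP_0(\kappa)$ and power at least $1-\epsilon$ on $\cP_1(\kappa,\delta)$. Only the constant can be improved.

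\begin{theorem}\label{thm:lower}
Let $L\ge3r$ and $\epsilon\in(0,1)$. There are positive constants $c$, $\delta_0$ and $\kappa_0$, depending only on $\epsilon$, such that the following holds for all $p,q\ge2$, $\delta\in(0,\delta_0]$ and $\kappa\in[\kappa_0,\infty]$. If $N\le cN^*(p,q,\kappa,\delta)$, then every test $\phi=\phi(X_1,\dots,X_N)\in[0,1]$ satisfies
\[
\inf_{\cP_1(\kappa,\delta)}\E\phi\ \le\ \sup_{\cP_0(\kappa)}\E\phi+\epsilon .
\]
\end{theorem}

The second term of \eqref{eq:rate} has a simple origin. An observation may have rank one, and then it carries only $p+q$ numbers. While $N$ is small compared with $\max(p,q)$, unknown directions of large variance mask a non-separable component lying in directions of small variance. With more observations, these directions can be learned and whitened away.

\section{Connections to Prior Art}\label{sec:art}

The closest results are those of \citet{masak2026}, described above, and of \citet{sung2026}, who independently proposed the elliptical statistic. The latter authors also take $p$ and $q$ of order $\sqrt N$. They prove convergence of the MMLE for Gaussian data whose core is a low-rank perturbation of a multiple of the identity, and they study the power of a largest-eigenvalue test. \citet{franks2026} and \citet{he2026} obtain sharp or nearly sharp rates for the MMLE when the data are Gaussian and the covariance is separable. Proposition~\ref{prop:mmle} is cruder than these rates and needs more observations, but it requires neither Gaussianity nor any structure on $\Sigma$. Its proof combines the geodesic convexity noted by \citet{wiesel2012} with one-sided bounds in the spirit of \citet{koltchinskii2015} and \citet{oliveira2016}.

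Several tests dispense with Gaussianity in other regimes. \citet{virta2026} treat matrix elliptical laws with $p$ and $q$ fixed. \citet{guggenberger2023} consider rank-one observations with eighth moments and prove validity when $(pq)^{16}=o(N^3)$. They also normalize by the two marginal second-moment matrices, as $\widehat W$ does. For functional data, \citet{aston2017} introduced tests based on $\Sigma-K$, and \citet{bagchi2020} used a Hilbert--Schmidt distance to separability.

The ingredients of Definition~\ref{def:test} are therefore familiar. Unbiased estimation of a squared Frobenius distance follows \citet{chen2010}. The splitting and studentization are those of \citet{kim2024}. The rate $\delta^{-2}$ is known from testing a fully specified covariance \citep{cai2013}. To our knowledge, the new elements are Theorem~\ref{thm:mc}, the guarantee in Theorem~\ref{thm:power}(ii), which is free of conditioning, and the matching bounds \eqref{eq:rate}.

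\section{Discussion}\label{sec:disc}

The elliptical and angular tests do not need eigenvalue bounds or a convergence assumption in order to detect dense alternatives. Under a moment condition alone, poor conditioning raises the required sample size by at most a multiple of $p+q$, and this cost is unavoidable.

Some limits should be stated. We bypass (A4) and (B4) rather than prove them, and Theorem~\ref{thm:mc} is confined to the regime (C1) and to non-vanishing departures. The level of the studentized test is asymptotic, whereas Monte Carlo calibration is exact when the law is known. Sample splitting loses constant factors, and we have not studied finite-sample performance. Finally, Theorem~\ref{thm:lower} is a statement about the moment class and does not apply to its Gaussian submodel.

\begin{thebibliography}{99}
\bibitem[Aston et al.(2017)]{aston2017} J. Aston, D. Pigoli and S. Tavakoli. Tests for separability in nonparametric covariance operators of random surfaces. \emph{Ann. Statist.} 45, 1431--1461, 2017.
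\bibitem[Bagchi and Dette(2020)]{bagchi2020} P. Bagchi and H. Dette. A test for separability in covariance operators of random surfaces. \emph{Ann. Statist.} 48, 2303--2322, 2020.
\bibitem[Cai and Ma(2013)]{cai2013} T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388, 2013.
\bibitem[Chen et al.(2010)]{chen2010} S. Chen, L. Zhang and P. Zhong. Tests for high-dimensional covariance matrices. \emph{J. Amer. Statist. Assoc.} 105, 810--819, 2010.
\bibitem[Davidson and Szarek(2001)]{davidson2001} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland, 2001.
\bibitem[Franks et al.(2026)]{franks2026} C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.} 54, 93--119, 2026.
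\bibitem[Goldberg and Jerrum(1995)]{goldberg1995} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 131--148, 1995.
\bibitem[Guggenberger et al.(2023)]{guggenberger2023} P. Guggenberger, F. Kleibergen and S. Mavroeidis. A test for Kronecker product structure covariance matrix. \emph{J. Econometrics} 233, 88--112, 2023.
\bibitem[He and Cheng(2026)]{he2026} H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.
\bibitem[Hoff et al.(2023)]{hoff2023} P. Hoff, A. McCormack and A. Zhang. Core shrinkage covariance estimation for matrix-variate data. \emph{J. R. Stat. Soc. B} 85, 1659--1679, 2023.
\bibitem[Kim and Ramdas(2024)]{kim2024} I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711, 2024.
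\bibitem[Koltchinskii and Mendelson(2015)]{koltchinskii2015} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.
\bibitem[Masak et al.(2026)]{masak2026} T. Masak, M. Mayrhofer and U. Radoji\v{c}i\'c. Testing covariance separability in high dimensions. arXiv:2607.08388, 2026.
\bibitem[Oliveira(2016)]{oliveira2016} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194, 2016.
\bibitem[Sung and Hoff(2026)]{sung2026} B. Sung and P. Hoff. Testing separability of high-dimensional covariance matrices. arXiv:2506.17463, version of July 2026.
\bibitem[Van Loan and Pitsianis(1993)]{vanloan1993} C. Van Loan and N. Pitsianis. Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer, 1993.
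\bibitem[Vershynin(2018)]{vershynin2018} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Virta and Matsuda(2026)]{virta2026} J. Virta and T. Matsuda. Asymptotic testing of covariance separability for matrix elliptical data. arXiv:2601.16684, 2026.
\bibitem[Wiesel(2012)]{wiesel2012} A. Wiesel. Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.} 60, 6182--6189, 2012.
\end{thebibliography}

\appendix
\section{Proofs}

We use two Gaussian facts. First, for a $k\times l$ standard Gaussian matrix with $k\ge l$ and for $x>0$,
\begin{equation}\label{eq:ds}
\P(\text{all singular values lie within }\sqrt l+x\text{ of }\sqrt k)\ge1-2e^{-x^2/2};
\end{equation}
see \citet[Theorem II.13]{davidson2001}. Second, a standard Gaussian vector $\gamma$ and a matrix $\Gamma\neq0$ satisfy $\E\exp(-\lambda\|\Gamma\gamma\|^2)\le(1+2\lambda\|\Gamma\|_F^2)^{-1/2}$. By Markov's inequality with $\lambda=(x\|\Gamma\|_F)^{-2}$,
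\begin{equation}\label{eq:smallball}
\P\big(\|\Gamma\gamma\|\le x\|\Gamma\|_F\big)\le2x .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $\E_k$ denote expectation over $x_k$ alone. Applying Minkowski's inequality to the sum of squares gives $(\E_kF^{r/2})^{2/r}\le L^2\,\E_kF$. The function $\E_kF$ is a finite sum of squares of multilinear forms in $x_1,\dots,x_{k-1}$. The claim follows by induction. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Consider the sets $\{x:(u^\top xv)^2>c\}$. Each is defined by one polynomial inequality of degree four in the $p+q+1$ parameters $(u,v,c)$. Their VC dimension is therefore $O(p+q)$ \citep{goldberg1995}. Let $\nu_N$ be the supremum over these sets of the absolute difference between empirical and true probabilities. For a class of VC dimension $k$, such a supremum has expectation $O(\sqrt{k/N})$ \citep[Theorem 8.3.23]{vershynin2018}. Hence $\E\nu_N\to0$.

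For non-zero $u$ and $v$, put $\omega_i=(u^\top X_iv)^2/\E(u^\top Xv)^2$. For any $h>0$,
\[
\frac1N\sum_i\omega_i\ge\int_0^h\frac1N\sum_i\mathbf 1\{\omega_i>c\}\,dc\ge\E\min(\omega_1,h)-h\nu_N .
\]
Let $h\to\infty$ so slowly that $h\,\E\nu_N\to0$. By (U), the right side is at least $1-o_p(1)$, uniformly in $u$ and $v$. This is the claim for $A=uu^\top$ and $B=vv^\top$. The general case follows by summing over the spectral decompositions of $A$ and $B$. \qed

\subsection{Proof of Proposition~\ref{prop:mmle}}

For $M\in\cK$, let
\[
\ell(M)=\tau(MC)-\tau(\log M),\qquad \ell_N(M)=\tau(MS)-\tau(\log M).
\]
By the definitions of $K_0$ and $\widehat K_0$, the identity minimizes $\ell$, with $\ell(I)=1$, and $\widehat M$ minimizes $\ell_N$.

The variable $\|\widetilde Y_1\|_F^2/d$ is a convex combination of the variables in (U). It is therefore uniformly integrable with mean one, and so $\ell_N(I)=\tau(S)\pto1$. Lemma~\ref{lem:lower} gives $\tau(MS)\ge(1-\varepsilon_N)\tau(MC)$ for all $M\in\cK$. We work on the event $\varepsilon_N<1$. There the sublevel sets of $\ell_N$ are compact, so a minimizer exists. Moreover,
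\[
\ell_N(M)\ge\ell\big((1-\varepsilon_N)M\big)+\log(1-\varepsilon_N)\ge1+\log(1-\varepsilon_N).
\]
Hence $\ell_N(I)-\ell_N(\widehat M)\pto0$.

Optimality under rescaling gives $\tau(\widehat MS)=1$, so $\tau(\widehat MC)\le(1-\varepsilon_N)^{-1}$. Thus
\[
0\le\ell(\widehat M)-\ell(I)=\ell_N(\widehat M)+\tau(\widehat MC)-2\le\tau(S)+(1-\varepsilon_N)^{-1}-2\pto0 .
\]
The square root $\widehat M^{1/2}$ also belongs to $\cK$. The logarithms cancel in the following second differences, and the two optimality properties give
\begin{align*}
\tau\big((\widehat M^{1/2}-I)^2C\big)&=\ell(\widehat M)+\ell(I)-2\ell(\widehat M^{1/2})\le\ell(\widehat M)-\ell(I),\\
\tau\big((\widehat M^{1/2}-I)^2S\big)&=\ell_N(\widehat M)+\ell_N(I)-2\ell_N(\widehat M^{1/2})\le\ell_N(I)-\ell_N(\widehat M).
\end{align*}
This proves \eqref{eq:mmle}.

Under $H_0$ we have $C=I$, so \eqref{eq:mmle} implies $\mu=\tau(\widehat M)\pto1$. The first-order condition for $A$ and Lemma~\ref{lem:lower} yield
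\[
A^{-1}=\frac\mu{Nq}\sum_i\widetilde Y_iB\widetilde Y_i^\top\succeq\mu(1-\varepsilon_N)I_p .
\]
Since $\tr A=p$ forces $\|A\|_2\ge1$, we get $\|A\|_2\pto1$. The same argument applies to $B$. \qed

\subsection{Proof of Theorem~\ref{thm:mc}}

For a sample $x=(x_1,\dots,x_N)$, write
\[
S_x=\frac1N\sum_ix_i\otimes x_i,\qquad \Psi(x)=\tau(S_x^2),\qquad e(x,x')^2=\frac1{Nd}\sum_i\|x_i-x_i'\|_F^2 .
\]
Put $z_i=Z_i$ in case (a) and $z_i=\sqrt d\,Z_i/\|Z_i\|_F$ in case (b). In both cases $z_i$ has identity covariance and a law in $\cP(6,L)$ for a fixed $L$. Also, $\var\langle z_i,Vz_i\rangle=O(\|V\|_F^2)$ for self-adjoint $V$. Define
\[
y_i=K_0^{-1/2}\Sigma^{1/2}z_i,\qquad w_i=\widehat M^{1/2}y_i,\qquad
u_i=\begin{cases}w_i&\text{in case (a)},\\ \sqrt d\,w_i/\|w_i\|_F&\text{in case (b)}.\end{cases}
\]
By polar decomposition, $\widehat K_0^{-1/2}K_0^{1/2}=O\widehat M^{1/2}$ with $O$ orthogonal. The test statistic therefore equals $\Psi(u)-1$.

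Condition (U) holds in both cases. In case (b), the variables in (U) are distributed as the product of $\|Z\|_F^2/d$ and an independent squared coordinate of $z_1$. Proposition~\ref{prop:mmle} now gives
\begin{equation}\label{eq:close}
e(w,y)\pto0 .
\end{equation}
In case (a), this is the second limit in \eqref{eq:mmle}. In case (b), we use
\[
e(w,y)^2\le\|S_z\|_2\,\tau\big((\widehat M^{1/2}-I)^2C\big).
\]
To bound $\|S_z\|_2$, write $z_i=\sqrt d\,G_i/\|G_i\|_F$ with $G_i$ standard Gaussian. Then \eqref{eq:ds} gives $\min_i\|G_i\|_F^2/d\pto1$ and $\|S_z\|_2=O_p(1)$.

\paragraph{Step 1: bounded covariances.}
Let $x_i=\Lambda z_i$ for a deterministic $\Lambda$ with $\|\Lambda\|_2=O(1)$, and put $C'=\Lambda\Lambda^\top$. We claim that
\begin{gather}
\Psi(x)=\frac dN\,\tau(C')^2+\tau(C'^2)+o_p(1),\label{eq:oracle}\\
\Psi(x')\ge\Psi(x)-o_p(1)\quad\text{whenever }e(x,x')\pto0.\label{eq:lsc}
\end{gather}
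We have
\[
\Psi(x)=\frac dN\cdot\frac1N\sum_i\Big(\frac{\|x_i\|_F^2}d\Big)^2+\frac1{N^2}\sum_{i\ne j}\frac{\langle x_i,x_j\rangle^2}d .
\]
The variable $\|x_i\|_F^2/d$ has mean $\tau(C')$ and variance $O(1/d)$. The kernel of the second sum has mean $\tau(C'^2)$ and, by Lemma~\ref{lem:moment}, a bounded second moment. That sum therefore has variance $O(1/N)$, which proves \eqref{eq:oracle}.

Next, $\Psi$ is a multiple of the fourth power of a Schatten norm of the $d\times N$ data matrix, so it is convex. Its gradient with respect to $x_i$ is $4S_xx_i/(Nd)$. The Cauchy--Schwarz inequality gives
\[
\Psi(x')\ge\Psi(x)-4\,\tau(S_x^3)^{1/2}e(x,x').
\]
Finally, $\tau(S_x^3)\le\|\Lambda\|_2^6\,\tau(S_z^3)$. Sorting the index triples in $\tr S_z^3$ by their coincidences gives
\[
\E\,\tau(S_z^3)\le1+\frac{3\,\E\|z_1\|_F^4}{Nd}+\frac{\E\|z_1\|_F^6}{N^2d}=O(1).
\]
This proves \eqref{eq:lsc}.

\paragraph{Step 2: the Monte Carlo replicates.}
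Here $\Sigma=I$ and $y=z$. We show that
\begin{equation}\label{eq:null}
\Psi(u)\le1+d/N+o_p(1).
\end{equation}
Since $\Psi(w)\le\|\widehat M\|_2^2\,\Psi(z)$, Proposition~\ref{prop:mmle} and \eqref{eq:oracle} settle case (a).

In case (b), we have $\Psi(u)\le\Psi(w)\max_i(d/\|w_i\|_F^2)^2$, so we need a lower bound on the norms. Let $\lambda=\max(\|A\|_2,\|B\|_2)$, which tends to one in probability. Expanding $(\lambda I-A)\ot(\lambda I-B)\succeq0$ gives
\[
A\ot B\succeq\lambda^2I-\lambda(\lambda I-A)\ot I-\lambda I\ot(\lambda I-B).
\]
The matrices $\lambda I-A$ and $\lambda I-B$ are positive semi-definite, with traces $p(\lambda-1)$ and $q(\lambda-1)$. Therefore
\[
\frac{\|w_i\|_F^2}{\mu d}\ge\lambda^2-\lambda(\lambda-1)\frac{(p+q)\|z_i\|_2^2}d .
\]
By \eqref{eq:ds} and a union bound, $\max_i\|z_i\|_2^2=O_p(p+q)$. By (C1), $(p+q)^2=O(d)$. Hence $\min_i\|w_i\|_F^2/d\ge1-o_p(1)$, and \eqref{eq:null} follows.

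\paragraph{Step 3: the observed statistic.}
Choose $c>0$ with $\|C-I\|_1/d\ge c$ for large $N$. Since $N_{\rm MC}$ is fixed, \eqref{eq:null} reduces the theorem to
\begin{equation}\label{eq:alt}
\P\big(\Psi(u)\ge1+d/N+c^2/2\big)\to1 .
\end{equation}
It suffices to prove this along some subsequence of any given subsequence. Let $\Pi_m$ be the spectral projection of $C$ for $[0,m]$. Along the given subsequence, put
\[
\eta_m=\limsup_N\tau\big(C(I-\Pi_m)\big),
\]
which is non-increasing in $m$.

\emph{Suppose first that $\eta_m\to0$.} Splitting $y_1$ by $\Pi_m$ shows that
\[
\limsup_N\E\big|\|y_1\|_F^2/d-1\big|\le2\eta_m\qquad\text{for every }m,
\]
so this expectation tends to zero. In case (b),
\[
\|u_i-y_i\|_F\le\big|\sqrt d-\|y_i\|_F\big|+2\|w_i-y_i\|_F .
\]
Together with \eqref{eq:close}, this gives $e(u,y)\pto0$ in both cases. For fixed $m$, Step 1 applies to $\Pi_my$, and so
\[
\Psi(u)\ge\Psi(\Pi_mu)\ge\frac dN\,\tau(C\Pi_m)^2+\tau(C^2\Pi_m)-o_p(1).
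\]
For large $N$, we have $\tau(C\Pi_m)\ge1-\eta_m-o(1)$ and $\|C\Pi_m-I\|_1/d\ge c-\eta_m-o(1)$. Moreover,
\[
\tau(C^2\Pi_m)=\tau\big((C\Pi_m-I)^2\big)+2\tau(C\Pi_m)-1\ge\big(\|C\Pi_m-I\|_1/d\big)^2+2\tau(C\Pi_m)-1 .
\]
Thus $\Psi(u)\ge1+d/N+c^2-O(\eta_m)-o_p(1)$. Taking $m$ large gives \eqref{eq:alt}.

\emph{Suppose now that $\eta_m$ does not tend to zero.} Along a further subsequence, there are $m_N\to\infty$ and $\eta\in(0,1]$ such that $\Pi=I-\Pi_{m_N}$ satisfies $\tau(C\Pi)\ge\eta$. Also $\tau(\Pi)\le1/m_N\to0$. Put $\pi=1/(4L^4)$. Lemma~\ref{lem:moment} and the Paley--Zygmund and Markov inequalities give
\[
\P\big(\|\Pi y_1\|_F^2\ge\eta d/2\big)\ge\pi,\qquad \P\big(\|y_1\|_F^2>2d/\pi\big)\le\pi/2 .
\]
By \eqref{eq:close}, all but $o_p(N)$ indices satisfy $\|w_i-y_i\|_F^2\le\eta d/8$. So, with probability tending to one, at least $\pi N/4$ indices satisfy both
\[
\|\Pi w_i\|_F^2\ge\eta d/8\qquad\text{and}\qquad\|w_i\|_F^2\le(1+\sqrt{2/\pi})^2d .
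\]
In both cases (a) and (b), $\tau(\Pi S_u)$ then exceeds a positive constant. Hence $\Psi(u)\ge\tau(\Pi S_u)^2/\tau(\Pi)\pto\infty$, which gives \eqref{eq:alt}. \qed

\subsection{Proof of Theorem~\ref{thm:level}}

We may assume $r\le6$. We begin with bounds that do not require $H_0$ and will be used again for Theorem~\ref{thm:power}. For a deterministic $W\in\cK$, put
\[
D=\E g_1,\qquad\theta=\|D\|_F^2,\qquad\beta=\|\E b_1\|_F^2,\qquad\sigma=\theta+\beta,\qquad\Gamma=\E[g_1\otimes g_1].
\]

\begin{lemma}\label{lem:kernel}
If the law of $X$ is in $\cP(r,L)$, then
\[
\big(\E|\langle g_1,g_1'\rangle|^{r/2}\big)^{2/r}\le8L^8\sigma,\qquad
\E\langle g_1,D\rangle^2\le8L^8\sigma\theta,\qquad
\E(\widehat\beta-\beta)^2\le\frac{2L^{16}\beta^2}n .
\]
\end{lemma}

\begin{proof}
Both $a(x,y)$ and $b(x,y)$ are sums of operators $v\otimes v$, with $v$ bilinear in $(x,y)$. For $a$, take $v=x_{kl}Wy$. For $b$, take $v=W(xe_le_k^\top y)$. In both cases $k\le p$ and $l\le q$.

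It follows that $\langle b_1,b_1'\rangle$ and $\langle a_1+b_1,a_1'+b_1'\rangle$ are sums of squares of multilinear forms in four independent observations. The second of these dominates $|\langle g_1,g_1'\rangle|$, since inner products of positive semi-definite operators are non-negative. Its mean is $\|D+2\E b_1\|_F^2\le8\sigma$. Lemma~\ref{lem:moment} gives the first bound.

For the second, use $\E\langle g_1,D\rangle^2\le\|\Gamma\|_F\,\theta$ and $\|\Gamma\|_F^2=\E\langle g_1,g_1'\rangle^2$. For the third, note that $\E\widehat\beta=\beta$. At most $2n^3$ ordered pairs of terms in $\widehat\beta$ are dependent, and each term has second moment at most $L^{16}\beta^2$.
\end{proof}

When $N/(p+q)\to\infty$, we also need some facts about $\widehat W$. Lemma~\ref{lem:lower} gives $\widehat R\succeq(1-\varepsilon_n)R$ and $\widehat Q\succeq(1-\varepsilon_n)Q$, so both are invertible with probability tending to one. Put
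\[
A=R^{1/2}\widehat R^{-1}R^{1/2},\qquad B=Q^{1/2}\widehat Q^{-1}Q^{1/2},\qquad M=A\ot B .
\]
The variable $\tr(R^{-1}\widehat R)/p$ has mean one and variance at most $L^4/n$. Moreover, $\tr A/p\ge p/\tr A^{-1}$. The same holds for $B$, and so
\begin{equation}\label{eq:AB}
\|A\|_2,\quad\|B\|_2,\quad\tr A/p,\quad\tr B/q\ \pto\ 1 .
\end{equation}
Let $H=K^{-1/2}\Sigma K^{-1/2}-I$ and $G=(R\ot Q)^{1/2}$. Conditionally on the first $n$ observations, $W=\widehat W$ gives $\E b_1=WG^2W$ and $D=WGHGW$. Since $GW^2G=M$,
\begin{equation}\label{eq:theta}
\beta=\tr M^2,\qquad\theta=\tr(MHMH).
\end{equation}

\paragraph{Part (i).}
Take any deterministic sequence of weights. The statistic does not depend on the scale of $W$, so we may assume $\beta=1$. Under $H_0$, we have $D=0$ and $\sigma=1$. Since $\widehat\beta\pto1$, replacing $\widehat\beta$ by one changes $T(W)$ by a factor $1+o_p(1)$. We make this replacement.

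Let $\mathcal F$ be generated by $g_1',\dots,g_n'$. Given $\mathcal F$, the $\xi_i$ are i.i.d.\ and centered. Let $v^2$ be their conditional variance. Given $g_1$, the variable $\xi_1$ is a normalized sum of centered i.i.d.\ terms. The Marcinkiewicz--Zygmund inequality and Lemma~\ref{lem:kernel} therefore give $\E|\xi_1|^{r/2}=O(1)$. In particular, $\E(|\xi_1|^{r/2}\mid\mathcal F)\le\log n$ with probability tending to one. On this event we distinguish two cases.

If $v\ge1/\log n$, the conditional Lyapunov ratio is at most $n^{1-r/4}(\log n)^{1+r/2}\to0$. Then $\sum_i\xi_i/(\sqrt n\,v)$ is asymptotically standard normal, and $\sum_i\xi_i^2/(nv^2)\pto1$. Hence $T(W)$ is asymptotically a standard normal variable multiplied by
\begin{equation}\label{eq:shrink}
v\,\big(v^2+1/\log n\big)^{-1/2}\le1 .
\end{equation}

If $v<1/\log n$, the numerator of $T(W)$ is $O_p(1/\log n)$, while the denominator is at least $(\log n)^{-1/2}$. Hence $T(W)\pto0$.

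Altogether, $\limsup\P(T(W)>z_{1-\alpha/2})\le\alpha/2$. This holds for every sequence of weights, and therefore uniformly in the weight. By conditioning, it also holds for $\widehat W$. A union bound proves (i).

\paragraph{Part (ii).}
We condition on the first $n$ observations. Passing to subsequences, we may treat the limits \eqref{eq:AB} as deterministic. By \eqref{eq:shrink}, it suffices to show that $v/\beta$ is bounded away from zero in probability.

We first bound $\Gamma$ from below. Averaging $g(X,y)$ over $X$ gives
\[
t\,\widehat y\otimes\widehat y-A'\ot B_y,\qquad\text{where }\widehat y=\widehat Wy,\quad A'=\widehat R^{-1/2}R\widehat R^{-1/2},
\]
and $B_y$ is a $q\times q$ matrix. The matrix $A'$ has the same spectrum as $A$. For any $V\in\R^{q\times q}$,
\[
|\langle\widehat y\otimes\widehat y,A'\ot V\rangle|\le\|A\|_2\|\widehat y\|_F^2\|V\|_F,\qquad\|A'\ot V\|_F=\|A\|_F\|V\|_F .
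\]
By \eqref{eq:AB}, $\|A\|_2^2/\|A\|_F^2\le(1+o(1))/p\le2/3$ for large $N$. The squared distance from $\widehat y\otimes\widehat y$ to the subspace $\{A'\ot V\}$ is thus at least $\|\widehat y\|_F^4/3$. Jensen's inequality and $t\Sigma=G^2$ now give
\[
\tr\Gamma=\E\|g_1\|_F^2\ge\tfrac13\big(t\,\E\|\widehat WX\|_F^2\big)^2=\tfrac13(\tr M)^2=\big(\tfrac13+o(1)\big)d^2 .
\]
The operator $\Gamma$ acts on a space of dimension $d^2$, so $\|\Gamma\|_F\ge\tr\Gamma/d$. Since $\beta\le(1+o(1))d$, we obtain $\|\Gamma\|_F\ge\beta/4$ for large $N$.

Rescale so that $\beta=1$, and put $V_j=\Gamma^{1/2}g_j'$. These variables are i.i.d.\ and centered, with covariance $\Gamma^2$, and $v=\|n^{-1/2}\sum_jV_j\|_F$. Since $\|V_1\|_F^2=\E(\langle g_1,g_1'\rangle^2\mid g_1')$, Lemma~\ref{lem:kernel} and Jensen's inequality give $\E\|V_1\|_F^{r/2}=O(1)$.

Let $\gamma$ be an independent standard Gaussian vector in the same space. Given $\gamma$, the variables $\langle\gamma,V_j\rangle$ have variance $\|\Gamma\gamma\|^2$, which is bounded away from zero in probability by \eqref{eq:smallball}. Their absolute moment of order $r/2$ is $O_p(1)$. By Lyapunov's theorem, $|\langle\gamma,n^{-1/2}\sum_jV_j\rangle|$ is bounded away from zero in probability. This variable is distributed as $v$ times the modulus of an independent standard normal variable. Hence $v$ is also bounded away from zero in probability. \qed

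\subsection{Proof of Theorem~\ref{thm:power}}

Let $W$ be deterministic. The numerator of $T(W)$ is $n^{-1}\sum_{i,j}\langle g_i,g_j'\rangle$, and its mean is $n\theta$. Two distinct terms are independent unless they share an index. In that case, their product has mean $\E\langle g_1,D\rangle^2$. Therefore both the variance of the numerator and $\E\xi_1^2$ are at most
\[
\E\langle g_1,g_1'\rangle^2+2n\,\E\langle g_1,D\rangle^2=O(\sigma^2+n\sigma\theta),
\]
by Lemma~\ref{lem:kernel}. Also $\E\widehat\beta=\beta\le\sigma$. If $n\theta/\beta\to\infty$, then $\sigma=o(n\theta)$. The numerator is then $n\theta(1+o_p(1))$ and the denominator is $o_p(n\theta)$, so $T(W)\pto\infty$. These bounds are uniform in $W$. For $\widehat W$, it thus suffices to show that $n\theta/\beta\pto\infty$.

\paragraph{Part (i).}
For $W=I$,
\[
\frac\theta\beta=\frac{\|\Sigma-K\|_F^2}{\|K\|_F^2}\ge\frac{\lambda_{\min}(K)^2\|H\|_F^2}{d\,\lambda_{\max}(K)^2}=\frac{\Delta(\Sigma)^2}{\kappa(\Sigma)^2}.
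\]

\paragraph{Part (ii).}
The matrix $\widehat R$ may greatly overestimate $R$ in some directions. We show that these directions carry little of the deterministic operator $H$.

Fix $h>1$. Let $\Pi_1$ and $\Pi_2$ be the spectral projections for $[0,h]$ of $R^{-1/2}\widehat RR^{-1/2}$ and $Q^{-1/2}\widehat QQ^{-1/2}$. Both matrices have mean equal to the identity, so $\E(I-\Pi_k)\preceq I/h$ for $k=1,2$. The projection $\Pi=\Pi_1\ot\Pi_2$ satisfies
\[
I-\Pi\preceq(I-\Pi_1)\ot I+I\ot(I-\Pi_2),
\]
and hence $\E(I-\Pi)\preceq2I/h$. Consequently
\[
\E\big(\|H\|_F^2-\|\Pi H\Pi\|_F^2\big)\le2\,\E\tr\big((I-\Pi)H^2\big)\le4\|H\|_F^2/h .
\]
By Markov's inequality, $\|\Pi H\Pi\|_F^2\ge\|H\|_F^2/2$ with probability at least $1-8/h$.

The operator $M$ commutes with $\Pi$, and its eigenvalues on the range of $\Pi$ are at least $h^{-2}$. Writing \eqref{eq:theta} in a common eigenbasis gives $\theta\ge h^{-4}\|\Pi H\Pi\|_F^2$. By \eqref{eq:AB}, $\beta\le2d$ with probability tending to one. Thus
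\[
\P\Big(\frac\theta\beta\ge\frac{\Delta(\Sigma)^2}{4h^4}\Big)\ge1-\frac8h-o(1).
\]
Since $h$ is arbitrary, $n\theta/\beta\pto\infty$.

Finally, if $N/N^*\to\infty$, every subsequence has a further subsequence along which the hypothesis of (i) or of (ii) holds. \qed

\subsection{Proof of Corollary~\ref{cor}}

We have $R=\Sigma_1^{1/2}\,\E[\widetilde Y_1\Sigma_2\widetilde Y_1^\top]\,\Sigma_1^{1/2}$. By \eqref{eq:core}, $\cond(R)\le\cond(K_0)$, and likewise for $Q$. Hence $\kappa(\Sigma)\le\cond(K_0)^2=O(1)$. Since $\tau(K)=\tau(\Sigma)\le\|K_0\|_2$, we also have $\|K\|_2=O(1)$.

Put $\widetilde\Delta=d^{-1/2}\|C-I\|_F$. Following \citet{vanloan1993}, consider the bilinear form
\[
(A,B)\mapsto d^{-1/2}\langle C,A\ot B\rangle .
\]
Its squared singular values sum to $1+\widetilde\Delta^2$. By \eqref{eq:core}, $(I_p/\sqrt p,\,I_q/\sqrt q)$ is a singular pair with singular value one. Product operators correspond to forms of rank at most one. The Eckart--Young theorem therefore gives $\|C-A\ot B\|_F^2\ge d\min(1,\widetilde\Delta^2)$ for all $A$ and $B$. Applying this to $K_0^{-1/2}KK_0^{-1/2}$ yields
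\[
\Delta(\Sigma)\ge\frac{\|\Sigma-K\|_F}{\sqrt d\,\|K\|_2}\ge\frac{\lambda_{\min}(K_0)}{\|K\|_2}\min(1,\widetilde\Delta).
\]
Since $\widetilde\Delta\ge d^{-1/2}\|\Sigma-K_0\|_F/\|K_0\|_2$, Theorem~\ref{thm:power}(i) applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By transposition, assume $p\ge q$. We may also take $\kappa$ finite, since $N^*$ does not change once $\kappa^2\ge p+q$. We construct priors on $\cP_0(\kappa)$ and $\cP_1(\kappa,\delta)$ whose mixture laws for the sample are within $\epsilon$ in total variation. This implies the theorem.

\paragraph{Step 1: the construction.}
Let $m=\max(1,\lfloor p/3\rfloor)$ and $k=p-2m$. Then $m\ge p/5$, and $k\ge p/3\ge m$ if $p\ge3$. Let $\Omega$ be an $m\times m$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries. For $p\ge3$, let $\Xi$ be an independent $2m\times k$ matrix with i.i.d.\ $\mathcal N(0,1/k)$ entries. By \eqref{eq:ds} and \eqref{eq:smallball}, there is $c_0=c_0(\epsilon)\ge1$ such that each of the events
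\[
\mathcal E_\Omega=\{\|\Omega\|_2\le c_0,\ \|\Omega\|_F^2\ge m/c_0^2\},\qquad\mathcal E_\Xi=\{\|\Xi\|_2\le c_0\}
\]
has probability at least $1-\epsilon/10$. Under both priors, $\Omega$ and $\Xi$ are drawn conditionally on these events. Set
\[
\kappa_0=12(1+c_0)^4,\qquad\delta_0=\frac1{124c_0^2},\qquad\eta=31c_0\delta\le\frac1{4c_0}.
\]
If $N\le cN^*$, at least one of the following cases applies. In each we choose a number $u\ge1$ and a $p\times p$ matrix $F$.
\begin{description}
\item[Case 1:] $N\le2c/\delta^2$. Take $u=1$ and $F=I_p$.
\item[Case 2:] $N\le2c\min(p+q,\kappa^2/\delta^2)$. Here $p\ge1/(4c)$, so for small $c$ we have $p\ge3$ and $N\le12ck$. Take
\[
u=\frac\kappa{\kappa_0},\qquad F=\begin{pmatrix}2\sqrt u\,I_k&0\\2\sqrt u\,\Xi&I_{2m}\end{pmatrix}.
\]
\end{description}
In both cases $\cond(F)^2\le4u(1+c_0)^4\le\kappa/3$.

Put $\gamma=\eta/u$. For $s=\pm1$, define
\[
V_s=\begin{pmatrix}I_m&s\eta\,\Omega^\top\\ s\eta\,\Omega&I_m+\eta\gamma\,\Omega\Omega^\top\end{pmatrix}.
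\]
On $\mathcal E_\Omega$, we have $\|V_s-I\|_2\le1/2$. Let $J$ be a diagonal $q\times q$ matrix with $\lfloor q/2\rfloor$ entries equal to $1$, the same number equal to $-1$, and a zero if $q$ is odd.

To generate an observation, draw a uniform sign $s$. Given $s$, draw independently
\[
x\sim\mathcal N(0,I_k),\qquad b\sim\mathcal N(0,I_q+sJ/2),\qquad
w\sim\begin{cases}\mathcal N(0,V_1)&\text{under the null},\\ \mathcal N(0,V_s)&\text{under the alternative}.\end{cases}
\]
Stack $x$ and $w$ into $a\in\R^p$, and let $X=Fab^\top$.

\paragraph{Step 2: membership in the two classes.}
Given $s$, the vectors $a$ and $b$ are independent and Gaussian, with covariances between $I/2$ and $3I/2$. A standard normal variable has $L^r$ norm at most $\sqrt{r-1}$. Lemma~\ref{lem:moment} thus bounds the $L^r$ norm of $a^\top Vb$ by $\frac32(r-1)\|V\|_F$. Its standard deviation is at least $\frac12\|V\|_F$. Hence the laws of $ab^\top$ and of $X$ belong to $\cP(r,3r)$.

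Under the null, $a$ and $b$ are independent and $\Sigma=F(I_k\oplus V_1)F^\top\ot I_q$. This is separable, and $\kappa(\Sigma)\le3\cond(F)^2\le\kappa$.

Under the alternative, write $I_k\oplus V_s=P+s\eta H_1$, where
\[
P=I_{k+m}\oplus(I_m+\eta\gamma\,\Omega\Omega^\top),\qquad H_1=0_k\oplus\begin{pmatrix}0&\Omega^\top\\\Omega&0\end{pmatrix}.
\]
The covariance of $ab^\top$ is
\[
\Sigma_0=P\ot I_q+\tfrac\eta2\,H_1\ot J,
\]
and its eigenvalues lie in $[1/2,2]$. We have $FH_1F^\top=H_1$ and $\tr H_1=\tr J=0$. So $R=qFPF^\top$, and $Q$ is proportional to $I_q$. Therefore $\kappa(\Sigma)\le2\cond(F)^2\le\kappa$.

By invariance, $\delta(\Sigma)=\delta(\Sigma_0)$. For any $M=A\ot B\in\cK$,
\[
\|M^{1/2}\Sigma_0M^{1/2}-I\|_F=\|\Sigma_0^{1/2}M\Sigma_0^{1/2}-I\|_F\ge\tfrac12\|M-\Sigma_0^{-1}\|_F .
\]
Partition the operators into $p\times p$ blocks indexed by pairs of columns. The $j$th diagonal block of $M$ is $B_{jj}A$. That of $\Sigma_0^{-1}$ is $U_\pm=(P\pm\eta H_1/2)^{-1}\succeq I/2$ when $J_{jj}=\pm1$.

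Match each index $j$ having $J_{jj}=1$ with its own index $j'$ having $J_{j'j'}=-1$. Choose $\mu^2+\nu^2=1$ with $\mu B_{jj}+\nu B_{j'j'}=0$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|B_{jj}A-U_+\|_F^2+\|B_{j'j'}A-U_-\|_F^2&\ge\|\mu U_++\nu U_-\|_F^2\\
&=\big\|U_+\big((\mu+\nu)P+(\nu-\mu)\tfrac\eta2H_1\big)U_-\big\|_F^2\\
&\ge\tfrac1{16}\cdot2\,\big\|\tfrac\eta2H_1\big\|_F^2=\tfrac1{16}\,\eta^2\|\Omega\|_F^2 .
\end{align*}
The last inequality uses $\langle P,H_1\rangle=0$ and $\|\frac\eta2H_1\|_F\le\|P\|_F$. Summing over the $\lfloor q/2\rfloor\ge q/3$ pairs gives
\[
\delta(\Sigma)^2\ge\frac1{4d}\cdot\frac q3\cdot\frac{\eta^2m}{16c_0^2}\ge\frac{\eta^2}{960c_0^2}\ge\delta^2 .
\]

\paragraph{Step 3: reduction to noisy observations.}
Revealing more information can only increase the total variation distance. We therefore reveal $s_i$, $b_i$ and $Fa_i$ for $i\le N$. Define
\[
\widetilde w_i=u^{-1/2}\big(w_i+\sqrt{u-1}\,\zeta_i\big),
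\]
where the $\zeta_i$ are independent standard Gaussian vectors. We claim that, at a cost of at most $3\epsilon/10$, it suffices to compare the two laws of $(s_i,\widetilde w_i)_{i\le N}$.

Given the signs, the $x_i$ and $b_i$ have the same law under both hypotheses and are independent of the $\widetilde w_i$. In Case 1 we have $\widetilde w_i=w_i$, so the claim is immediate.

In Case 2, first drop the conditioning on $\mathcal E_\Xi$. This changes each of the two laws by at most $\epsilon/10$. Observing $Fa_i$ amounts to observing $x_i$ and $w_i+2\sqrt u\,\Xi x_i$. Let $\mathbf x=(x_1,\dots,x_N)\in\R^{k\times N}$. Given $\mathbf x$, the rows of $2\sqrt u\,\Xi\mathbf x$ are i.i.d.\ $\mathcal N(0,4u\,\mathbf x^\top\mathbf x/k)$. Since $1\le N\le12ck$, the bound \eqref{eq:ds} shows that $\mathbf x^\top\mathbf x/k\succeq I/4$ with probability at least $1-\epsilon/10$, provided $c$ is small. On this event, $2\sqrt u\,\Xi\mathbf x$ is distributed as a matrix of i.i.d.\ $\mathcal N(0,u-1)$ entries plus an independent Gaussian matrix whose law depends only on $\mathbf x$. The revealed data can then be generated from $(s_i,\widetilde w_i)_{i\le N}$ by a randomization that does not depend on the hypothesis. This proves the claim.

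\paragraph{Step 4: the distance between the mixtures.}
We have
\[
\frac{V_s+(u-1)I}u=\begin{pmatrix}I_m&s\gamma\,\Omega^\top\\ s\gamma\,\Omega&I_m+\gamma^2\Omega\Omega^\top\end{pmatrix}.
\]
Under the alternative, we can therefore write $\widetilde w_i=(y_i,z_i)$ with $z_i=s_i\gamma\,\Omega y_i+\zeta_i'$, where $y_i$ and $\zeta_i'$ are independent and standard Gaussian. Under the null, the same holds with $s_i$ replaced by one. These models are defined for every $\Omega$, so we may drop the conditioning on $\mathcal E_\Omega$ at a further cost of $2\epsilon/10$.

Let $G=(\langle y_i,y_j\rangle/m)_{i,j\le N}$, and let $G^s$ have entries $s_is_jG_{ij}$. Given the signs and the $y_i$, the $m$ rows of $(z_1,\dots,z_N)$ are i.i.d.\ centered Gaussian vectors. Their covariance is $I+\gamma^2G$ under the null and $I+\gamma^2G^s$ under the alternative.

For $U,U'\succeq I$, the two Kullback--Leibler divergences between $\mathcal N(0,U)$ and $\mathcal N(0,U')$ sum to
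\[
\tfrac12\tr\big(U^{-1}(U-U')U'^{-1}(U-U')\big)\le\tfrac12\|U-U'\|_F^2 .
\]
The matrix $G^s-G$ has zero diagonal, and $\E G_{ij}^2=1/m$ for $i\ne j$. The divergence between the two mixtures is therefore at most
\[
\frac m2\,\gamma^4\,\E\|G^s-G\|_F^2\le2N^2\gamma^4 .
\]
By Pinsker's inequality, their total variation distance is at most $N\gamma^2$. In both cases $N\gamma^2\le2c\,(31c_0\kappa_0)^2$, which is at most $\epsilon/2$ for small $c$. Adding the earlier costs gives a total of at most $\epsilon$. \qed

\end{document}
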